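# Control of Active Brownian Particles: Exact connections by random protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known exact protocols for a two-dimensional Active Brownian Particle in a harmonic trap cannot change the stiffness, and their duration diverges when the initial activity vanishes. We show that both limitations disappear if the protocol is drawn at random, independently of the particle, and the trap centre may be displaced. Any steady state can then be brought to any steady state of nonzero activity: averaged over the draw, the final joint law of position and orientation is exactly the target. Stiffness and activity stay arbitrarily close to their final values. The duration is random, with a doubly exponential tail, and its mean stays bounded as the initial activity tends to zero. For large initial activity and bounded stiffness, the best mean duration grows logarithmically. The existence proof is nonconstructive.

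*Introduction —* Colloids whose propulsion is set by light can be trapped and driven on demand, which makes them a natural test of control far from equilibrium. A basic task is the swift state-to-state transformation (SST), in which one steady state is turned into another in finite time [1]. Exact SSTs are scarce for active particles, since a few controls must match infinitely many correlations between position and orientation.

Baldovin, Guéry-Odelin and Trizac found an exact family for a harmonically trapped Active Brownian Particle (ABP) [2]. It changes the activity between two states of equal stiffness. They asked for protocols that change the stiffness, and whether their minimal time can be improved. Frim and DeWeese obtained the same family for run-and-tumble particles [3]. They observed that activation is slower than deactivation, and questioned whether this asymmetry is universal. Later work includes faster approximate protocols found numerically [4], perturbative schemes [5,6], and exact control of second moments [7,8], which settles Gaussian models but not the ABP. We know of no published exact connection between ABP states of different stiffness, or starting from zero activity.

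In this Letter we obtain both connections by drawing the protocol at random. Random shaking of a trap has been used to emulate a temperature [9], and random evolution times to follow quantum eigenstates [10]. Exact stationarity at a random time is also familiar from stopping rules for Markov chains [11]. Those rules generally watch the trajectory, whereas here nothing is measured.

*Model —* In the dimensionless units of Ref. [2], and with a movable trap centre $\mathbf r_0$,
$$
\dot{\mathbf r}=\lambda(t)\,\mathbf e(\theta)-\kappa(t)[\mathbf r-\mathbf r_0(t)]+\sqrt2\,\boldsymbol\xi_r,\qquad \dot\theta=\sqrt2\,\xi_\theta . \tag{1}
$$
Here $\mathbf e=(\cos\theta,\sin\theta)$, the noises are independent and white, $\kappa$ is the stiffness and $\lambda\ge0$ is the activity. We write $P_{\kappa,\lambda}$ for the steady law of $(\mathbf r,\theta)$ at $\mathbf r_0=0$.

A *protocol* consists of a finite duration $t_f$ and bounded measurable controls on $[0,t_f]$. A *lottery* is a probability distribution over protocols, sampled independently of the particle. Its final state is the law of $(\mathbf r(t_f),\theta(t_f))$, averaged over the draw. If each protocol is started at time $-t_f$, an exact lottery makes the process stationary from time zero onwards.

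*Swift state-to-state transformations —* Integrating Eq. (1) gives
$$
\mathbf r(t_f)=\int_0^\infty g(u)\,\mathbf e(\theta(t_f-u))\,du+\sqrt{2s}\,\mathbf n+\mathbf c,\qquad
g(u)=\lambda(t_f-u)\,e^{-\int_{t_f-u}^{t_f}\kappa}, \tag{2}
$$
where $\mathbf n$ is an independent standard Gaussian vector and $\mathbf c$ comes from the motion of the trap. The steady state has $g(u)=\lambda e^{-\kappa u}$, $s=1/(2\kappa)$ and $\mathbf c=0$. The protocols of Ref. [2] impose
$$
\dot\lambda=(\kappa_0-\kappa)\lambda, \tag{3}
$$
which keeps $g$ proportional to $e^{-\kappa_0u}$. A finite protocol changes the remote part of $g$ only by a constant factor. Matching $g$ therefore cannot change the stiffness or start from $\lambda_i=0$.

A lottery need not match $g$, as an elementary example shows. Take an athermal run-and-tumble particle, $\dot x=v\sigma-\kappa x$, whose sign $\sigma$ flips at rate $1/2$. In units where $v/\kappa=1$, the stationary moment equations give
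$$
\langle x^{2k}\rangle=\langle\sigma x^{2k-1}\rangle=\frac{(1/2)_k}{(b)_k},\qquad b=\frac{1+\kappa^{-1}}2,
$$
with $(\cdot)_k$ the rising factorial. The other moments vanish. A pause of length $t$ at $v=0$, $\kappa=1$ multiplies both moments by $e^{-2kt}$. For $\kappa_f<\kappa_i$, draw $e^{-2t}$ from the Beta law with parameters $(b_i,b_f-b_i)$, whose moments are $(b_i)_k/(b_f)_k$. The outcome is exactly the steady state of stiffness $\kappa_f$ with the same $v/\kappa$.

Our main result is that lotteries also work for the ABP, and for every active target.

**Theorem.** *Fix $\kappa_f,\lambda_f>0$ and $0<\epsilon<\min(\kappa_f,\lambda_f)$. There are $C,\beta>0$, depending only on these three numbers, with the following property. For every $\kappa_i>0$ and $\lambda_i\ge0$, some lottery takes $P_{\kappa_i,\lambda_i}$ exactly to $P_{\kappa_f,\lambda_f}$, and:*

1. *$|\kappa(t)-\kappa_f|\le\epsilon$ and $|\lambda(t)-\lambda_f|\le\epsilon$ throughout every protocol.*
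2. *The trap is displaced only during the last unit of time, by a random vector with $\mathbb E\,e^{|\mathbf r_0|^2/C}\le C$.*
3. *With $t_0=\kappa_f^{-1}\ln(1+\lambda_i/\kappa_i+\kappa_i^{-1/2})$, for all $t\ge0$,*
$$
\Pr(t_f>t_0+t)\le C\exp(-e^{\beta t}). \tag{4}
$$

*Controlled protocols —* Each protocol in the lottery first holds $(\kappa_f,\lambda_f)$ for a time $t_0$. A second stage lasts a time $T$. In this stage, at time $u$ before the end, the controls are
$$
\kappa=\kappa_f+\eta\mathbf 1_{u<1},\qquad
\lambda=e^{\eta\min(u,1)}[\lambda_f+h(u)],\qquad
\mathbf r_0=\frac{\mathbf c\,\mathbf 1_{u<1}}{1-e^{-\kappa_f-\eta}}. \tag{5}
$$
Here $\eta$ is small, $|h|\le\eta$, and $(T,h,\mathbf c)$ is random. The final compression is borrowed from Eq. (3). It lowers the thermal variance below its target value without distorting $g$.

The variance saved leaves room for noise in the controls. Random flickering of the activity makes the particle diffuse along its axis. A fast oscillation of the activity, combined with rotational noise, makes it diffuse across its axis. When the two are balanced, they add up to ordinary isotropic diffusion. Many different protocols thus average to almost the same state, and their probabilities become new controls that act linearly. The Supplemental Material turns this observation into a proof.

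*Minimal time —* Take the setting of Ref. [2]: $\kappa_i=\kappa_f=\kappa_0$ and $\kappa_-\le\kappa(t)\le\kappa_+$, with $0\le\kappa_-<\kappa_0<\kappa_+$. By Eq. (3), every protocol of that family needs
$$
t_f\ge\frac{\ln(\lambda_f/\lambda_i)}{\kappa_0-\kappa_-}. \tag{6}
$$
Let $\bar t$ be the infimum of $\mathbb E\,t_f$ over exact lotteries obeying the same stiffness bounds. At fixed $\kappa_0$, $\kappa_\pm$ and $\lambda_f>0$,
$$
\frac{\ln(\lambda_i/\lambda_f)}{1+\kappa_+}\le\bar t\le C+\frac{\ln(1+\lambda_i)}{\kappa_0}. \tag{7}
$$
The upper bound follows from Eq. (4). For the lower bound, fix a protocol and put $q=\langle\mathbf r\cdot\mathbf e\rangle$. Since $\langle\mathbf e\rangle=0$, we have $\dot q=\lambda-(1+\kappa)q$ whatever the trap centre does. Hence $q(t_f)\ge q(0)e^{-(1+\kappa_+)t_f}$. The steady value is $q=\lambda/(1+\kappa_0)$, so averaging and Jensen's inequality give the claim.

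As $\lambda_i\to0$, the time (6) diverges while $\bar t$ stays bounded. The gain in mean duration is therefore unbounded. For lotteries, the asymmetry noted in Ref. [3] is reversed: only a large initial activity forces a long mean duration.

The theorem also applies to a fixed deadline $t_0+t$. Hold the initial parameters until a time $t_f$ before the deadline, and use any fallback protocol if the drawn one is too long. The total variation error at the deadline is then at most $C\exp(-e^{\beta t})$.

*Conclusions —* With a random draw and a movable trap, every steady state of a harmonically trapped ABP can be connected exactly to every active one, without feedback. Exactness refers to the ensemble of runs, each with a fresh draw. The proof gives neither an explicit lottery nor useful numerical constants, so we claim no improvement for the numerical example of Ref. [2]. It also gives no deterministic bound on the duration or the trap displacement. Whether both can be bounded remains open.

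---

# Supplemental Material

**Structure of the Supplemental Material:** Section I reduces the Theorem to an inequality for one observable. Section II shows that one-sided bounds for real activities give two-sided bounds for imaginary ones. Section III deduces a Harnack-type estimate, and Section IV completes the proof.

From now on $\kappa,\lambda$ stand for $\kappa_f,\lambda_f$. Positive constants $C,c_0$ depend only on $\kappa,\lambda,\epsilon$ and may change between lines. We use two groups of classical facts.

- *Markov, Kellogg and Bernstein inequalities* [12]. A polynomial of degree $d$ bounded by 1 has derivative at most $2d^2/L$ on an interval of length $L$, and directional derivatives at most $d^2/R$ on a disc of radius $R$. For trigonometric polynomials the bound is $d$.
- *Two-constants theorem* [13]. Let a holomorphic function be bounded by 1 on the unit disc, and by $e^{-y}$ on a centred segment of half-length $\varepsilon\le1/2$. Then it is bounded by $\exp[-c_0y/\ln(1/\varepsilon)]$ on the disc of radius $1/2$.

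## I. Reduction to one observable

An *observable* is a real polynomial in $x\in\mathbb R^2$, $\cos\theta$ and $\sin\theta$. An observable or a law is *invariant* if it is unchanged when $O(2)$ acts jointly on $x$ and $\mathbf e(\theta)$. With $z=x_1+ix_2$, invariant observables are finite sums
$$
\sum_{l\in\mathbb Z}\phi_l\,e^{-il\theta},\qquad \phi_l=\overline{\phi_{-l}}=z^lp_l(|z|^2)\quad(l\ge0), \tag{S1}
$$
with real polynomials $p_l$. Those of degree at most $d$ in $x$ form a finite-dimensional space $\mathcal P_d$. It is preserved by the Laplacian $\Delta$ and by
$$
V=\mathbf e\cdot\nabla,\qquad \mathcal L=\partial_\theta^2+\lambda V-\kappa\,x\cdot\nabla .
$$
Let $U_{t,h}$ solve $\partial_tU=[\mathcal L+h(t)V]U$ with $U_0=1$. If $(X,\theta_0)$ has law $\nu$ and $\theta_t$ diffuses as in Eq. (1), then
$$
\nu U_{t,h}f=\mathbb E f\Big(e^{-\kappa t}X+\int_0^t[\lambda+h(u)]e^{-\kappa u}\mathbf e(\theta_{t-u})\,du,\ \theta_t\Big). \tag{S2}
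$$
Both sides are polynomial in $h$, so this also holds for complex $h$.

Choose $0<\eta\le\epsilon$ so that the activity in Eq. (5) is within $\epsilon$ of $\lambda$ whenever $|h|\le\eta$. Such real measurable $h$ are called *admissible*. A law is *admissible* if it is invariant and supported in $|x|\le R:=1+2\lambda/\kappa$. Admissible $h$ preserve admissible laws. Write $\nu_{t,h}=\nu U_{t,h}$, $\nu_t=\nu_{t,0}$, and
$$
\nu[f](s,c)=\int(e^{s\Delta}f)(c+x,\theta)\,\nu(dx,d\theta).
$$
We use three properties, valid for admissible $\nu$.

**(P1)** Driving two particles with the same orientation path couples $\nu_t$ to its limit $\nu_\infty$ within distance $2Re^{-\kappa t}$. The limit does not depend on $\nu$.

**(P2)** Averaging $f$ over $O(2)$ averages $\nu[f](s,\cdot)$ over centred circles.

**(P3)** If $\tilde f=e^{u\mathcal L}e^{s'\Delta}[f(c'+\cdot)]$, then by (S2)
$$
\nu_{t,h}[\tilde f](s,c)=\nu_{t+u,h'}[f]\big(s'+e^{-2\kappa u}s,\ c'+e^{-\kappa u}c\big),
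$$
where $h'$ is $h$ shifted by $u$ and set to zero on $[0,u]$.

Consider the protocols (5). After the first stage, the active term of Eq. (2) has length at most $R$. Multiply it by $e^{-\eta}$, and call $\mu$ its joint law with $\theta$. This law is admissible, and the final active term has law $\mu_{T,h}$.

The thermal parameter obeys $\dot s=1-2\kappa(t)s$. After the first stage it is at most $s_f+1/2$, where $s_f=1/(2\kappa)$. Because of the final compression, there are $T_0\ge1$ and $s_1\in[s_f-1,s_f)$, independent of the initial state, such that the final value is at most $s_1$ for all $T\ge T_0$. Adding an independent Gaussian vector to the trap displacement raises it to exactly $s_1$. The triple $(T,h,c)$ then gives the final expectation $\mu_{T,h}[f](s_1,c)$, while the target gives $\mu_\infty[f](s_f,0)$.

**Proposition 1.** *There are $\beta,K_*>0$, independent of the admissible law $\mu$, such that the following holds. If an invariant observable satisfies*
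$$
\mu_{T,h}[f](s_1,c)\ge-\exp(e^{\beta T}) \tag{S3}
$$
*for all $T\ge T_0$, admissible $h$ and $c\in\mathbb R^2$, then $\mu_\infty[f](s_f,0)\ge-K_*$.*

*Proof of the Theorem from Proposition 1.* In $\mathcal P_d^*\times\mathbb R$, take the closed convex hull of the points $(\mu_{T,h}[\cdot](s_1,c),k)$ with $k\ge\exp(e^{\beta T})$. We claim that it contains $(\mu_\infty[\cdot](s_f,0),K_*+1)$.

Otherwise some pair $(f,b)$ separates this point strictly from the hull, and we may take the hull on the upper side. Then $b\ge0$, and a slight increase makes $b>0$. Normalize $b=1$ and add a constant to $f$ so that its target value is $-K_*-1$. Now (S3) holds, contradicting Proposition 1.

There is thus a sequence of distributions of $(T,h,c)$ with $\mathbb E\exp(e^{\beta T})\le K_*+2$, along which every invariant moment converges to its target value. Rotating $c$ uniformly at random makes the final laws invariant, so all moments converge. The target has Gaussian tails and is determined by its moments. The final laws therefore converge weakly to it.

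The sequence is tight, since $\mathbb E|c|^2\le\mathbb E|\mathbf r|^2$ and $h$ ranges over a weak-$*$ compact metrizable set. By (S2), the final law depends continuously on $(T,h,c)$. Any limit point is thus an exact lottery. It still satisfies $\mathbb E\exp(e^{\beta T})\le K_*+2$, which gives Eq. (4).

Finally, given the protocol, the total displacement $\mathbf c$ is the mean of $\mathbf r(t_f)$. Jensen's inequality gives $\mathbb E e^{\kappa|\mathbf c|^2/4}\le\int e^{\kappa|\mathbf r|^2/4}dP_{\kappa,\lambda}<\infty$, which proves item 2. ∎

## II. Imaginary activity

Put $T_M=(2/\kappa)\ln M$.

**Lemma 2.** *There is a constant $B$ such that the following holds for all large $M$. Let $\nu$ be admissible, and let $\phi$ be an observable with $|\phi(x,\theta)|\le e^{3M(1+|x|^2)}$ for complex $x$ and real $\theta$. Suppose that*
$$
\nu U_{t,h}e^{-s\Delta}\phi\ge-1,\qquad \nu e^{t\mathcal L}\phi\le1 \tag{S4}
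$$
*for $0\le t\le B\ln M$, $0\le s\le M^{-2}$ and admissible $h$. Then*
$$
|\nu U_{T_M,iy}\,e^{bV}\phi|\le e^{M/3} \tag{S5}
$$
*for every real constant $y$ and complex $b$ with $|y|,|b|\le M^{-B}$.*

*Proof. Truncation.* By averaging we may assume that $\phi$ is invariant. Let $P$ be its Taylor polynomial in $x$ of degree $d=\lceil M^2\rceil$. Cauchy's estimate on the complex line through $x$ gives
$$
|\phi-P|\le2^{-d}e^{3M(1+4|x|^2)}.
$$
By (S2), the expressions in (S4) and (S5) are averages over bounded complex points. The operator $e^{-s\Delta}$ adds an imaginary Gaussian shift of variance $2s\le2M^{-2}$ per coordinate. For large $M$, replacing $\phi$ by $P$ thus changes each expression by at most 1.

Give the complexification of $\mathcal P_d$ the supremum norm over real $|x|\le R$ and real $\theta$. Then $\|P\|\le\Omega:=e^{AM}$ for a constant $A$, and $\|e^{t\mathcal L}\|\le1$. The polynomial inequalities give $\|\mathcal L\|,\|V\|\le M^5$.

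*A norm adapted to imaginary activity.* Let $\delta\le M^{-22}$ be a negative power of $M$, to be fixed below. Set
$$
\rho=\delta^2,\qquad v=\rho V,\qquad \Lambda=M/(4T_M).
$$
A *path* of duration $t$ is an operator $G=U_{t,i\rho H}$ with real $|H|\le1$. It satisfies $\|G\|\le e^t\le e^{\Lambda t/2}$. Define
$$
\|X\|_*=\inf\Big\{\sum_k|w_k|e^{\Lambda t_k}+\Omega\|\mathcal E\|:\ X=\sum_kw_kG_k+\mathcal E\Big\},
$$
where the sums are finite and $G_k$ is a path of duration $t_k$. Products of paths are paths, so this norm is submultiplicative. Put
$$
\ell(X)=\nu XP,\qquad m=\max\Big\{1,\ \sup_Ge^{-\Lambda t}|\ell(G)|\Big\}.
$$
Then $m\le\Omega$ and $|\ell(X)|\le m\|X\|_*$. Paths longer than $t_1=8AT_M$ contribute at most 1 to the supremum.

By Markov's inequality and duality, there is a formula $p'(0)=\sum w_kp(t_k)$, exact in degree $d$, with $0\le t_k\le M^{-6}$ and $\sum|w_k|\le2d^2M^6$. Apply it to the Taylor series of the path $e^{tX}$, for $X=\mathcal L$ and $X=\mathcal L+iv$. The remainder has norm at most $2d^2M^6/d!\le\Omega^{-1}$. Hence
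$$
\|\mathcal L\|_*,\ \|v\|_*\le K:=M^{11}, \tag{S6}
$$
whatever the choice of $\delta$.

*Flickering and oscillation.* Let $t\le t_1$ be a multiple of $\delta$, and divide $[0,t]$ into cells of length $\delta$. With independent fair signs $\xi_j$, use on cell $j$
$$
h(u)=\rho\,\xi_j\delta^{-1/2}+\dot\zeta(u),\qquad \zeta(u)=\rho\sin(2\pi u/\delta).
$$
This is admissible for large $M$, since $|h|\le8\delta$.

Let $V_\perp=\mathbf e'(\theta)\cdot\nabla$. From $e^{-\zeta V}\partial_\theta e^{\zeta V}=\partial_\theta+\zeta V_\perp$ and $V_\perp^2=\Delta-V^2$ we obtain
$$
e^{-\zeta V}\mathcal Le^{\zeta V}=\mathcal L+\zeta[\mathcal L,V]+\zeta^2(\Delta-V^2). \tag{S7}
$$
Moreover $\Delta\mathcal L=(\mathcal L-2\kappa)\Delta$, and $\Delta$ commutes with $V$ and $[\mathcal L,V]$. Since $\zeta(0)=\zeta(t)=0$, it follows that
$$
U_{t,h}=S(t)\,e^{\sigma\Delta},\qquad \sigma=\int_0^t\zeta^2e^{-2\kappa u}du\le M^{-2},
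$$
where $S(0)=1$ and
$$
\partial_uS=\big(\mathcal L+\xi_j\delta^{-1/2}v+\zeta[\mathcal L,V]-\zeta^2V^2\big)S.
$$
Write $S=S(t)$. By (S4), $\ell(S)$ is real and at least $-2$.

Expand the propagator $S_j$ of one cell in its Dyson series. The commutator term integrates to zero. The last term gives $-\delta v^2/2$, which cancels the second-order contribution $+\delta v^2/2$ of the flickering. By (S6), in the norm $\|\cdot\|_*$,
$$
S_j=1+\delta\mathcal L+\xi_j\sqrt\delta\,v+O(\delta^{3/2}K^3).
$$

*Complex weights.* Let $G$ be a path of duration $t$. Let $G_j$ be its propagator on cell $j$, and $H_j$ the mean of $H$ there. Then
$$
\mathbb E\big[(1+i\xi_jH_j\sqrt\delta)S_j\big]=G_j+O(\delta^{3/2}K^3).
$$
Put $\omega=\prod_j(1+i\xi_jH_j\sqrt\delta)$, so that $|\omega|\le e^{t/2}$. Multiplying over the independent cells and using $\|G_j\|_*\le e^{\Lambda\delta}$ gives
$$
\|\mathbb E(\omega S)-G\|_*\le\varepsilon e^{\Lambda t},\qquad \varepsilon=C(1+t_1)\sqrt\delta\,K^3,
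$$
provided $\varepsilon\le1$. The case $H=0$ and (S4) give $\mathbb E\ell(S)\le2+\varepsilon me^{\Lambda t}$. Since $|\ell(S)|\le\ell(S)+4$,
$$
|\ell(G)|\le e^{t/2}\,\mathbb E|\ell(S)|+\varepsilon me^{\Lambda t}\le e^{t/2}\big(6+2\varepsilon me^{\Lambda t}\big).
$$
For a general $t\le t_1$, dropping the incomplete cell costs at most a further $\varepsilon me^{\Lambda t}$. Thus $m\le6+3\varepsilon e^{t_1/2}m$.

Both $e^{t_1}$ and $K$ are powers of $M$, so we can fix $\delta$ with $3\varepsilon e^{t_1/2}\le1/2$. Then $m\le12$. For $|y|\le\rho$ and $|b|\le\rho/K$, we conclude from (S6) that
$$
|\ell(U_{T_M,iy}e^{bV})|\le12\,e^{\Lambda T_M+1}=12\,e^{M/4+1}.
$$
This proves (S5) for a sufficiently large constant $B$. ∎

## III. A Harnack-type estimate

Fix $a=e^{-2\kappa}(1-e^{-2\kappa})/8$ and $\beta_0=1/(2B+4/\kappa)$.

**Proposition 3.** *Let $\nu$ be admissible and $f$ an invariant observable. Suppose that, for all $s\in[0,1]$ and $c\in\mathbb R^2$,*

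(a) *$\nu_{t,h}[f](s,c)\ge-\exp(e^{\beta_0t})$ for all $t\ge0$ and admissible $h$;*

(b) *$\nu_t[f](s,c)\le e^{a|c|^2/4}$ whenever $e^{\kappa t}\ge1+|c|$.*

*Then $|\nabla e^{\mathcal L}e^\Delta f|\le C$ on $|x|\le R$, with $C$ independent of $f$ and $\nu$.*

*Proof.* Put $f_u=e^{u\mathcal L}e^{u\Delta}f$ for $0\le u\le1$. We consider bounds of the form
$$
|f_u(x,\theta)|\le Ne^{a|x|^2}\qquad\text{for real }x,\theta. \tag{S8}
$$
Some finite $N$ works at $u=0$. We reduce $N$ over short steps of summable duration, in the manner of Lebeau and Robbiano [14].

*Smoothing.* If (S8) holds and $0<\tau\le1-u$, then for real $x,y$ and $|\mathrm{Im}\,\theta|\le1$,
$$
|f_{u+\tau}(x+iy,\theta)|\le N\exp\big[a|x|^2+C|x|+C(1+|y|^2)/\tau\big]. \tag{S9}
$$
Indeed, $f_{u+\tau}=e^{\tau\mathcal L}\psi$ with $\psi=e^{\sigma\Delta}f_u$ and $\sigma=\tau e^{2\kappa u}$. Our choice of $a$ ensures $1-4a\sigma\ge\max(1/2,e^{-2\kappa\tau})$. For real $\theta$, the heat kernel therefore gives
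$$
|\psi(x+iy,\theta)|\le2N\exp\big(ae^{2\kappa\tau}|x|^2+|y|^2/4\tau\big).
$$
Represent $e^{\tau\mathcal L}\psi$ by (S2), with orientation path $\theta+W_t$. The Cameron–Martin formula allows us to subtract $kt/\tau$ from this path if we insert the weight $\exp(kW_\tau/2\tau-k^2/4\tau)$. By analyticity we may take $k=i\,\mathrm{Im}\,\theta$. The final angle is then real, the weight has modulus at most $e^{1/(4\tau)}$, and the active displacement is a bounded complex vector. This gives (S9).

*Removing the activity.* Suppose $N$ is large, and set $\tau=(\ln N)^{-1/2}$ and $\phi=f_{u+\tau}$. Fix $r\ge0$ and put
$$
M=\ln N+ar^2,\qquad M_+=M+C\sqrt M,\qquad n=\lceil M^{3/4}\rceil .
$$
By (S9), $|\phi|\le e^{M_+}$ within any fixed complex distance of the real disc $|x|\le r$, for $|\mathrm{Im}\,\theta|\le1$.

For real $|c|\le r+2$, apply Lemma 2 to the law $\nu_{T_M}$ and the observable $e^{-M/2}\phi(c+\cdot)$. The growth condition follows from (S9). To check (S4), use (P3).

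- The heat parameter lies in $[0,1]$, because $M^{-2}\le\tau$.
- The total time $t$ lies between $T_M$ and $T_M+B\ln M+1$. Hence $\exp(e^{\beta_0t})\le e^{M/2}$, and (a) gives the lower bound.
- We have $e^{\kappa t}\ge M^2\ge1+|c|$ and $e^{a|c|^2/4}\le e^{M/2}$, so (b) gives the upper bound.

Consequently the polynomial
$$
\Psi(\alpha,b,c)=\nu_{T_M}U_{T_M,\alpha-\lambda}\,e^{bV}[\phi(c+\cdot)]
$$
has modulus at most $e^{5M/6}$ for $\alpha\in\lambda+i[-M^{-B},M^{-B}]$, $|b|\le M^{-B}$ and real $|c|\le r+2$. By (S2), it has modulus at most $e^{M_+}$ for $|\alpha-\lambda|\le2\lambda$, $|b|\le1$ and $c$ within complex distance 2 of that disc.

Apply the two-constants theorem in $\alpha$, and then in each coordinate of $c$. This gives
$$
|\Psi(0,b,c)|\le\exp(M-c_0M/\ln M) \tag{S10}
$$
for $|b|\le M^{-B}$ and $c$ in the polydisc of radius $1/2$ around any real point of length at most $r+1$.

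*Recovering the observable.* At $\alpha=0$ only the contracted initial position survives in (S2). Call it $Y$ when expressed in the frame of the final orientation. Then $|Y|\le RM^{-2}$. By invariance, the final angle is uniform and independent of $Y$. With $O_\theta$ the rotation by $\theta$ and $\langle\cdot\rangle$ the angular average,
$$
\Psi(0,b,c)=\langle e^{bV}\chi\phi\rangle(c),\qquad \chi\phi(x,\theta)=\mathbb E\,\phi(x+O_\theta Y,\theta).
$$
The observable $\chi\phi$ is invariant. Expand it as in (S1).

Write $V=V_++V_-$, with $V_+=e^{i\theta}\partial_z$ and $V_-=e^{-i\theta}\partial_{\bar z}$. Since $V_+V_-=\Delta/4$, the operator $V_+^l+V_-^l$ is a combination of the operators $V^{l-2j}\Delta^j$, with coefficients of total modulus at most $2^{l+1}$. Also
$$
\langle V^j\Delta^k\chi\phi\rangle=\partial_b^j\Delta_c^k\Psi(0,0,c),\qquad
\langle(V_+^l+V_-^l)\chi\phi\rangle=2\,\frac{d^l}{dq^l}\big[q^lp_l(q)\big]_{q=|z|^2}.
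$$
Cauchy's estimate and (S10) bound these expressions. Integrating $l$ times from $q=0$ gives
$$
|\phi_l|\le M^{Cn}\exp(M-c_0M/\ln M)\qquad(|l|\le n,\ |x|\le r+1).
$$
For $|l|>n$, analyticity in $\theta$ gives $|\phi_l|\le e^{M_+-|l|}$. Since $n\ln M=o(M/\ln M)$, we obtain $|\chi\phi|\le Ce^{M_+-n}$ on $|x|\le r+1$.

Now use the identity
$$
\phi=\sum_{k<n}(1-\chi)^k\chi\phi+(1-\chi)^n\phi .
$$
At fixed $\theta$, $\chi$ averages translations of length at most $RM^{-2}$. On $|x|\le r$, the sum is therefore at most $C2^ne^{M_+-n}$. The last term is an average of $n$-th differences, which Cauchy's estimate bounds by $(nRM^{-2})^ne^{M_+}$. As $1-\ln2>1/4$, we get $|\phi|\le\exp(M-M^{3/4}/4)$ on $|x|\le r$.

*Iteration.* Taking $r=|x|$ shows that (S8) holds at $u+\tau$ with
$$
\ln N'=\ln N-\tfrac14(\ln N)^{3/4},
$$
whenever $\ln N$ exceeds a constant $L_*$. While $\ln N\in[L,2L]$ there are at most $4L^{1/4}+1$ steps, each of duration at most $L^{-1/2}$. Summing over $L=2^jL_*$ gives a total duration of at most $1/2$ if $L_*$ is large.

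Thus (S8) holds with $N=e^{L_*}$ at some $u\le1/2$. Equation (S9) with $\tau=1-u$ and Cauchy's estimate now bound $\nabla f_1$ on $|x|\le R$. ∎

## IV. Proof of Proposition 1

Take $\beta=\min(\beta_0/2,\kappa/24)$ and write $F_T=\mu_T[f]$. We may assume $F_\infty(s_f,0)\le0$. Gaussian averaging extends (S3) to all $s\ge s_1$.

For $s_1<s\le s_2:=(s_1+s_f)/2$, define a local length and a weight,
$$
\varrho(s,c)=\sqrt{\frac a2}\;\frac{s-s_1}{1+|c|},\qquad
w(s,c)=\exp\Big[\frac{|c|^2}{4(s_f-s)}+\frac1{s-s_1}\Big].
$$
Let $\mathcal N$ be the smallest constant such that, throughout this region,
$$
|F_T-F_\infty|\le\mathcal N\,w\,\varrho^{-3}e^{-\kappa T}\qquad\text{whenever } e^{-\kappa T}\le e^{-\kappa}\varrho. \tag{S11}
$$
It is finite by (P1), because $f$ is a polynomial. We shall bound it independently of $f$.

Let $0<\delta\le e^{-\kappa T_0}$ be a new small parameter. Constants $C_\delta$ may depend on it, while $C$ does not. Since $\varrho^{-1/4}\le C[1+|c|+(s-s_1)^{-1}]^{1/2}$, we have, with changing constants,
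$$
\exp(C_\delta\varrho^{-1/4})\le C_\delta\,e^{|c|+1/(s-s_1)}\le C_\delta w. \tag{S12}
$$

*Two-sided bounds.* Choose $T$ with $e^{-\kappa T}=\delta\varrho^6$. Equations (S3), (S11) and (S12) give
$$
F_\infty\ge-C_\delta\,e^{|c|+1/(s-s_1)}-\delta\mathcal Nw\varrho^3 .
$$
Since $F_\infty$ solves the heat equation, $F_\infty(s_f,0)\le0$ means that $\int F_\infty w^{-1}dc\le0$ at every $s$. The negative part thus controls the whole integral:
$$
\int|F_\infty|\,w^{-1}dc\le Q:=C_\delta+C\delta\mathcal N. \tag{S13}
$$
Now propagate the heat equation from $s-\sigma$ to $s$, with $\sigma=(s-s_1)^2$. We have $(s-\sigma-s_1)^{-1}\le(s-s_1)^{-1}+2$ and
$$
\frac{|c'|^2}{s_f-s+\sigma}\le\frac{|c|^2}{s_f-s}+\frac{|c-c'|^2}{\sigma}.
$$
Hence (S13) yields $|F_\infty|\le CQw\varrho^{-2}$. Together with (S11), this gives
$$
|F_T|\le CQw\varrho^{-2}\qquad\text{whenever } e^{-\kappa T}\le\delta\varrho. \tag{S14}
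$$

*Rescaling.* Fix a point $(s_*,c_*)$ of the region, with values $\varrho_*$ and $w_*$. Define $u$ and $T_1$ by $e^{-\kappa u}=\varrho_*$ and $e^{-\kappa T_1}=\delta/2$. Let $\nu=\mu_{T_1}$, and let $\tilde f$ be the $O(2)$ average of
$$
e^{u\mathcal L}e^{(s_*-\varrho_*^2)\Delta}[f(c_*+\cdot)].
$$
By (P2) and (P3), $\nu_{t,h}[\tilde f](s,c)$ is an average of values $\mu_{T,h'}[f](s',c')$ with
$$
T=T_1+t+u,\qquad s'=s_*-(1-s)\varrho_*^2,\qquad |c'-c_*|=\varrho_*|c|.
$$
For $s\in[0,1]$, the definitions of $\varrho$ and $w$ give
$$
\varrho(s',c')\ge\frac{\varrho_*}{2(1+|c|)},\qquad w(s',c')\le w_*\,e^{2+|c|+a|c|^2/8}.
$$
If $e^{\kappa t}\ge1+|c|$, then (S14) applies at $(s',c')$, and
$$
\nu_t[\tilde f](s,c)\le CQw_*\varrho_*^{-2}e^{a|c|^2/4}.
$$
For every $t\ge0$ we also have $e^{\beta T}\le e^{2\beta t}+C_\delta\varrho_*^{-1/4}$. For admissible $h$, (S3) and (S12) therefore give
$$
\nu_{t,h}[\tilde f](s,c)\ge-C_\delta w_*\exp(e^{\beta_0t}).
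$$
Proposition 3 thus applies to a multiple of $\tilde f$, and
$$
|\nabla e^{\mathcal L}e^\Delta\tilde f|\le(C_\delta+C\delta\mathcal N)\,w_*\varrho_*^{-2}\qquad\text{on }|x|\le R .
$$

*Closing the estimate.* For $T\ge u+1$ we have $F_T(s_*,c_*)=\mu_{T-u-1}(e^{\mathcal L}e^\Delta\tilde f)$. The coupling (P1) gives
$$
|F_T-F_\infty|(s_*,c_*)\le(C_\delta+C\delta\mathcal N)\,w_*\varrho_*^{-3}e^{-\kappa T}.
$$
By the definition of $\mathcal N$, this means $\mathcal N\le C_\delta+C\delta\mathcal N$. Choosing $\delta$ with $C\delta\le1/2$ bounds $\mathcal N$, and hence $Q$, independently of $f$ and $\mu$. Equation (S13) at $s=s_2$ finally gives $|F_\infty(s_f,0)|\le CQ$. This proves Proposition 1, and with it the Theorem. ∎

## References

[1] D. Guéry-Odelin, C. Jarzynski, C. A. Plata, A. Prados and E. Trizac, Rep. Prog. Phys. **86**, 035902 (2023).

[2] M. Baldovin, D. Guéry-Odelin and E. Trizac, Phys. Rev. Lett. **131**, 118302 (2023); arXiv:2212.06651.

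[3] A. G. Frim and M. R. DeWeese, arXiv:2304.06023.

[4] C. Casert and S. Whitelam, Nat. Commun. **15**, 9128 (2024).

[5] M. Baldovin and A. Manacorda, Phys. Rev. E **114**, 014112 (2026).

[6] G. Cheng, Z. C. Tu and G. Li, arXiv:2604.05585.

[7] K. S. Olsen and H. Löwen, arXiv:2604.19252.

[8] D. Boriskovsky *et al.*, arXiv:2610.11831.

[9] M. Chupeau, B. Besga, D. Guéry-Odelin, E. Trizac, A. Petrosyan and S. Ciliberto, Phys. Rev. E **98**, 010104 (2018).

[10] S. Boixo, E. Knill and R. D. Somma, Quantum Inf. Comput. **9**, 833 (2009).

[11] D. Aldous and P. Diaconis, Amer. Math. Monthly **93**, 333 (1986); L. Lovász and P. Winkler, *Efficient stopping rules for Markov chains*, Proc. 27th ACM STOC (1995).

[12] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities* (Springer, 1995); O. D. Kellogg, Math. Z. **27**, 55 (1928).

[13] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).

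[14] G. Lebeau and L. Robbiano, Comm. Partial Differential Equations **20**, 335 (1995).
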